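\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{Algorithm}[theorem]{Algorithm}

\title{A Short Stability Proof for Linear Data-Driven Tracking MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Berberich, K\"ohler, M\"uller, and Allg\"ower that their data-driven tracking model predictive control (MPC) scheme is recursively feasible, satisfies the constraints, and exponentially stabilizes the optimal reachable equilibrium for a constant target.
The setting is theirs: a minimal linear system of order $n$, exact and persistently exciting data, compact convex constraints, a horizon $L\geq2n$, and a strongly convex equilibrium problem.
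The artificial equilibria range over a closed convex set in the interior of the constraints; closedness is tacit in the original, and an example shows that it cannot be dropped.
The proof applies one elementary optimality inequality to two comparison trajectories.
Although the stage cost is only positive semidefinite in the state, no storage function is needed, since the optimal cost itself converges geometrically.
\end{abstract}

\section{Introduction}
By the fundamental lemma of Willems et al.~\cite{Willems05}, the finite-length trajectories of a controllable linear time-invariant (LTI) system are spanned by the windows of one sufficiently rich experiment.
This leads to model predictive control (MPC) schemes which predict directly from data~\cite{Yang15,Coulson19} and which can be given stability guarantees~\cite{Berberich21}.
Berberich, K\"ohler, M\"uller, and Allg\"ower~\cite{Berberich20} combined such a scheme with the artificial equilibria of Lim\'on et al.~\cite{Limon08} and proved that it exponentially stabilizes the optimal reachable equilibrium.
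The obstacle is that the stage cost sees only inputs and outputs, so it can vanish while the state is far from the artificial steady state.
Their proof, which builds on~\cite{Koehler20}, deals with this through three cases separated by small thresholds, an auxiliary observability lemma, and an input-output-to-state stability (IOSS) Lyapunov function.

Shorter arguments have since been found for stage costs which are positive definite in the state.
They bound the distance between the artificial and the optimal equilibrium by the current stage cost, see Soloperto et al.~\cite{Soloperto23} as well as~\cite[Lemma~2]{MKoehler23} and~\cite[Section~4.1.3]{Koehler24}.
The report~\cite{Limon24} states asymptotic stability for an observable semidefinite state weight, but its Lyapunov estimates also use definiteness.
Other works handle semidefinite costs with a different controller: \cite{Galuppini23} builds cost detectability into the formulation, and~\cite{Berberich22} penalizes past inputs and outputs and applies $n$ inputs per optimization.
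We are not aware of a shorter published proof for the unmodified scheme of~\cite{Berberich20}.

This paper provides one.
We prove~\cite[Theorem~7]{Berberich20} under its own hypotheses (exact, persistently exciting data, compact convex constraints, a horizon of at least twice the system order, and a strongly convex equilibrium problem), with an exponential estimate which is uniform over all feasible initial states.
We make one tacit hypothesis explicit, namely that the constraint set of the artificial equilibrium is closed, and we do not need the rank condition which~\cite{Berberich20} imposes on the input matrix.
The idea is to follow the whole predicted tracking error instead of the current stage cost.
A single optimality inequality shows both that this error bounds the optimal cost in excess of its equilibrium value, and that it is bounded by the cost decrease over the next horizon.
The only external result we use is the fundamental lemma, and it serves only to identify the feasible set.

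Section~\ref{sec:setting} fixes the setting.
Section~\ref{sec:MPC} recalls the scheme and contains the proof.
Section~\ref{sec:example} shows why closedness is needed, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:setting}
\subsection{Notation}
Let $\mathbb{I}_{[a,b]}=\{a,\dots,b\}$, let $\lVert\cdot\rVert_2$ be the Euclidean norm, and let $\lVert v\rVert_P^2=v^\top Pv$ for $P\succeq0$.
Parentheses stack vectors into a column, and $v_{[a,b]}=(v_a,\dots,v_b)$.
For a sequence $\{v_k\}_{k=0}^{N-1}$, the Hankel matrix $H_\ell(v)$ has the columns $v_{[j,j+\ell-1]}$, $j\in\mathbb{I}_{[0,N-\ell]}$.
Inputs and outputs are collected in one signal $w=(u,y)$.

\subsection{Data-driven system representation}
The unknown system $G$ has a minimal realization
\begin{align}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{align}
with $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$, $y_k\in\mathbb{R}^p$.
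A sequence $w_k=(u_k,y_k)$ generated by~\eqref{eq:sys} is called a \emph{trajectory of $G$ starting at $x_0$}.
By observability, there is a matrix $F$ such that, along every trajectory,
\begin{align}\label{eq:obs}
x_k=Fw_{[k,k+n-1]}.
\end{align}

\begin{definition}
An input sequence $u$ is \emph{persistently exciting of order $\ell$} if $H_\ell(u)$ has full row rank.
\end{definition}

We use the fundamental lemma in its state-space form, cf.~\cite{BerberichAllgower20}.

\begin{theorem}[Willems et al.~\cite{Willems05}]\label{thm:willems}
Let $w^d=(u^d,y^d)$ be a trajectory of $G$ whose input is persistently exciting of order $\ell+n$.
Then the image of $H_\ell(w^d)$ is the set of all trajectories of $G$ of length $\ell$.
\end{theorem}

\subsection{Input-output equilibria}
\begin{definition}
A pair $s=(u^s,y^s)$ is an \emph{equilibrium} if $n+1$ consecutive copies of $s$ form a trajectory of $G$.
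\end{definition}

The equilibria form a linear subspace.
By~\eqref{eq:obs}, the first two states of such a constant trajectory both equal $x^s\coloneqq F(s,\dots,s)$.
Hence $x^s=Ax^s+Bu^s$ and $y^s=Cx^s+Du^s$.

The constraint on the closed loop is $w_t\in\mathbb{W}\coloneqq\mathbb{U}\times\mathbb{Y}$, where $\mathbb{U}$ and $\mathbb{Y}$ are compact and convex.
Equilibria are restricted to a closed convex set $\mathbb{W}^s\coloneqq\mathbb{U}^s\times\mathbb{Y}^s\subseteq\operatorname{int}(\mathbb{W})$.
The set $\mathbb{E}$ of equilibria in $\mathbb{W}^s$ is thus compact and convex.
We take it to be nonempty, since otherwise the MPC problem is never feasible.
Given an arbitrary target $(u^T,y^T)$ and weights $S\succeq0$, $T\succ0$, the \emph{optimal reachable equilibrium} $w^{sr}$, with steady state $x^{sr}$, solves
\begin{align}\label{eq:eq}
J_{eq}^*=\min_{s\in\mathbb{E}}J_{eq}(s),\qquad
J_{eq}(s)\coloneqq\lVert u^s-u^T\rVert_S^2+\lVert y^s-y^T\rVert_T^2.
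\end{align}

\begin{assumption}\label{ass:convex}
The function $J_{eq}$ is strongly convex on $\mathbb{E}$.
\end{assumption}

This is~\cite[Assumption~5]{Berberich20}, and it allows for a singular $S$.
Put $f\coloneqq J_{eq}-J_{eq}^*$.
Strong convexity provides $\mu>0$ with $0\leq2f\big(\tfrac{s+w^{sr}}{2}\big)\leq f(s)-\mu\lVert s-w^{sr}\rVert_2^2$ on $\mathbb{E}$, so that
\begin{align}\label{eq:growth}
f(s)\geq\mu\lVert s-w^{sr}\rVert_2^2\qquad\text{for all }s\in\mathbb{E}.
\end{align}

\section{Data-driven tracking MPC}\label{sec:MPC}
Section~\ref{sec:scheme} recalls the scheme of~\cite{Berberich20} and rewrites it in terms of the predicted tracking error.
Its closed-loop properties are proved in Section~\ref{sec:guarantees}.

\subsection{Tracking MPC scheme}\label{sec:scheme}
Let $w^d$ be a measured trajectory of $G$, and let $P=\operatorname{diag}(R,Q)$ with input and output weights $R,Q\succ0$.
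The problem solved at time $t$ is
\begin{subequations}\label{eq:MPC}
\begin{align}
\min_{\alpha,\bar{w},s}\quad&\sum_{k=0}^{L}\lVert\bar{w}_k-s\rVert_P^2+J_{eq}(s)\nonumber\\
\text{s.t.}\quad&\bar{w}_{[-n,L]}=H_{L+n+1}(w^d)\alpha,\qquad\bar{w}_{[-n,-1]}=w_{[t-n,t-1]},\label{eq:MPC1}\\
&\bar{w}_k=s\quad\text{for }k\in\mathbb{I}_{[L-n,L]},\qquad s\in\mathbb{W}^s,\label{eq:MPC2}\\
&\bar{w}_k\in\mathbb{W}\quad\text{for }k\in\mathbb{I}_{[0,L]}.\label{eq:MPC3}
\end{align}
\end{subequations}

\begin{Algorithm}[\cite{Berberich20}]\label{alg:MPC}
For $t=0,1,\dots$, compute a minimizer of~\eqref{eq:MPC} and apply the input component of $\bar{w}_0$ as $u_t$.
\end{Algorithm}

Suppose that $u^d$ is persistently exciting of order $L+2n+1$.
The past window $w_{[t-n,t-1]}$ determines $x_{t-n}$ by~\eqref{eq:obs}, and therefore also $x_t$.
By Theorem~\ref{thm:willems}, the sequences $\bar{w}_{[0,L]}$ permitted by~\eqref{eq:MPC1} are thus exactly the trajectories starting at $x_t$.
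Given this, \eqref{eq:MPC2} forces $s\in\mathbb{E}$.

We now pass to the errors $e_k=\bar{w}_k-s$.
A \emph{plan at $x$} is a pair $(e,s)$ with $e=(e_0,\dots,e_L)$ and $s\in\mathbb{E}$, such that $\{s+e_k\}_{k=0}^{L}$ is a trajectory starting at $x$ and $e_k=0$ for $k\geq L-n$.
The plan is \emph{feasible} if, in addition, $s+e_k\in\mathbb{W}$ for all $k$.
Up to the constant $J_{eq}^*$, Problem~\eqref{eq:MPC} is the following problem for $x=x_t$:
\begin{align}\label{eq:V}
V(x)\coloneqq\min\big\{\lVert e\rVert^2+f(s):(e,s)\text{ is a feasible plan at }x\big\},
\qquad\lVert e\rVert^2\coloneqq\sum_{k=0}^{L}\lVert e_k\rVert_P^2.
\end{align}
The inner product belonging to $\lVert\cdot\rVert$ is written $\langle\cdot,\cdot\rangle$.
The plans at $x$ form a convex set.
The feasible ones form a compact convex subset, so the minimum is attained whenever this subset is nonempty.

\subsection{Closed-loop guarantees}\label{sec:guarantees}
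The following result is~\cite[Theorem~7]{Berberich20}.
Its proof below uses no Lyapunov function other than $V$.

\begin{theorem}\label{thm:main}
Let $\mathbb{W}$ be compact and convex, and let $\mathbb{W}^s\subseteq\operatorname{int}(\mathbb{W})$ be closed and convex.
Let $L\geq2n$, let Assumption~\ref{ass:convex} hold, and let $u^d$ be persistently exciting of order $L+2n+1$.
If~\eqref{eq:MPC} is feasible at $t=0$, then the closed loop of Algorithm~\ref{alg:MPC} with a constant target has the following properties.
\begin{enumerate}
\item[(a)] Problem~\eqref{eq:MPC} is feasible for all $t\geq0$.
\item[(b)] $u_t\in\mathbb{U}$ and $y_t\in\mathbb{Y}$ for all $t\geq0$.
\item[(c)] $\lVert x_t-x^{sr}\rVert_2\leq M\rho^t\lVert x_0-x^{sr}\rVert_2$ for all $t\geq0$, where $M>0$ and $\rho\in(0,1)$ do not depend on the initial condition.
\end{enumerate}
\end{theorem}

\begin{proof}
We write $(e(t),s(t))$ for the optimal plan at time $t$.

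\medskip\noindent\textbf{(a). Recursive Feasibility}\\
By~\eqref{eq:obs}, the predicted state at step $L-n$ is the steady state of $s(t)$, and it stays there.
The prediction can therefore be extended by a further copy of $s(t)$.
Hence the shifted plan
\begin{align}\label{eq:shift}
\big((e_1(t),\dots,e_L(t),0),\ s(t)\big)
\end{align}
is feasible at $x_{t+1}$.

\medskip\noindent\textbf{(b). Constraint Satisfaction}\\
The prediction starts at the true state, so $w_t=s(t)+e_0(t)\in\mathbb{W}$.

\medskip\noindent\textbf{(c). Exponential Stability}\\
By linearity, we may translate the states, signals, sets, and target in~\eqref{eq:V} so that $x^{sr}=0$ and $w^{sr}=0$.
Then $0\in\mathbb{E}$ and $f(0)=0$.
The next inequality will be used twice.

\begin{lemma}\label{lem:opt}
Let $(e,s)$ be optimal at $x$.
Let $(e',s')$ be a plan at $x$ such that $(1-\lambda)(e,s)+\lambda(e',s')$ is feasible for all small $\lambda>0$, which holds in particular if $(e',s')$ is feasible.
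Then
\begin{align*}
V(x)+\lVert e'-e\rVert^2\leq\lVert e'\rVert^2+f(s').
\end{align*}
\end{lemma}
\begin{proof}
The convex combination costs at least $V(x)$.
Expanding the squared norm and using convexity of $f$, we get
\begin{align*}
V(x)\leq(1-\lambda)V(x)+\lambda\big(\lVert e'\rVert^2+f(s')\big)-\lambda(1-\lambda)\lVert e'-e\rVert^2.
\end{align*}
Subtract $(1-\lambda)V(x)$, divide by $\lambda$, and let $\lambda\to0$.
\end{proof}

\noindent\textbf{(c.1). Lower Bounds on $V$}\\
In this part and the next, $x$ is any state with a feasible plan, $(e,s)$ is optimal at $x$, and all constants are independent of $x$.
By~\eqref{eq:growth}, $V(x)\geq\lVert e\rVert^2+\mu\lVert s\rVert_2^2$.
By~\eqref{eq:obs}, $x=F(s+e_0,\dots,s+e_{n-1})$ is a linear function of $(e,s)$.
Thus, for some $c_1\geq1$,
\begin{align}\label{eq:lower}
\lVert e\rVert\leq\sqrt{V(x)},\qquad\lVert x\rVert_2\leq c_1\sqrt{V(x)}.
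\end{align}

\noindent\textbf{(c.2). Upper Bounds on $V$}\\
Since $\mathbb{W}$ is compact, $V$ is bounded by some $V_{\max}$.
Since $\mathbb{E}$ is a compact subset of $\operatorname{int}(\mathbb{W})$, there is $\delta>0$ such that every plan whose error has norm less than $\delta$ is feasible.

By controllability, inputs depending linearly on $x$ steer $x$ to the origin in $n$ steps.
Continuing with zero input gives a trajectory $Kx$ of length $L+1$, where $K$ is a fixed matrix.
As $n\leq L-n$, the pair $(Kx,0)$ is a plan at $x$, though possibly an infeasible one.

If $\lVert Kx\rVert<\delta$, this plan is feasible.
If $\lVert e\rVert<\delta$, all plans near $(e,s)$ are feasible.
Either way, Lemma~\ref{lem:opt} applies to $(Kx,0)$ and gives
\begin{align}\label{eq:deadbeat}
V(x)\leq\lVert Kx\rVert^2-\lVert Kx-e\rVert^2\leq2\langle e,Kx\rangle\leq2\lVert e\rVert\,\lVert Kx\rVert.
\end{align}
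If both norms are at least $\delta$, then trivially $V(x)\leq V_{\max}\delta^{-2}\lVert e\rVert\,\lVert Kx\rVert$.
Hence $V(x)\leq c_2\lVert e\rVert\,\lVert x\rVert_2$ always holds, for some $c_2\geq1$.
Inserting the two bounds of~\eqref{eq:lower}, one at a time, yields
\begin{align}\label{eq:upper}
V(x)\leq c_2^2\lVert x\rVert_2^2,\qquad V(x)\leq c^2\lVert e\rVert^2,\qquad\text{where }c\coloneqq c_1c_2.
\end{align}

\noindent\textbf{(c.3). Exponential Decay of $V$}\\
Define the delay $Z(e_0,\dots,e_L)\coloneqq(0,e_0,\dots,e_{L-1})$, and put $d(t)\coloneqq e(t)-Ze(t+1)$.
The shifted plan~\eqref{eq:shift} costs $V(x_t)-\lVert e_0(t)\rVert_P^2$.
Applying Lemma~\ref{lem:opt} to it at $x_{t+1}$ gives
\begin{align}\label{eq:decrease}
V(x_t)-V(x_{t+1})\geq\lVert e_0(t)\rVert_P^2+\sum_{k=1}^{L}\lVert e_k(t)-e_{k-1}(t+1)\rVert_P^2=\lVert d(t)\rVert^2.
\end{align}
Since $Z^{L+1}=0$, the sum $\sum_{i=0}^{L}Z^id(t+i)$ telescopes to $e(t)$.
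As $Z$ does not increase norms, \eqref{eq:upper}, the Cauchy--Schwarz inequality, and~\eqref{eq:decrease} give
\begin{align*}
c^{-2}V(x_t)\leq\lVert e(t)\rVert^2\leq(L+1)\sum_{i=0}^{L}\lVert d(t+i)\rVert^2\leq(L+1)\big(V(x_t)-V(x_{t+L+1})\big).
\end{align*}
Thus $V(x_{t+L+1})\leq\theta V(x_t)$ with $\theta\coloneqq1-\frac{1}{(L+1)c^2}\in(0,1)$.
Moreover, $V(x_t)$ is non-increasing by~\eqref{eq:decrease}.
With~\eqref{eq:lower} and~\eqref{eq:upper}, we conclude that
\begin{align*}
\lVert x_t\rVert_2^2\leq c_1^2V(x_t)\leq c_1^2\,\theta^{\lfloor t/(L+1)\rfloor}V(x_0)\leq c^2\,\theta^{\lfloor t/(L+1)\rfloor}\lVert x_0\rVert_2^2.
\end{align*}
This is (c) with $M=c/\sqrt{\theta}$ and $\rho=\theta^{1/(2L+2)}$.
\end{proof}

Since $w_t=s(t)+e_0(t)$, the bound on $(e,s)$ in Part~(c.1) shows that the input and output converge exponentially as well.
The target plays no role in Parts~(a) and~(b), which therefore remain valid when it changes online.

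Part~(c.3) explains why a semidefinite stage cost does no harm.
An error predicted at time $t$ for time $t+k$ either occurs, and is then paid for by the stage cost, or it is revised by the intermediate optimizations.
By~\eqref{eq:decrease}, revisions are paid for by a decrease of $V$ too.
Observability is therefore needed only within a single prediction, where the artificial equilibrium is constant.
In~\cite{Berberich20} it is applied along the closed loop, where the artificial equilibrium moves, and this causes the longest case of that proof.
The decay is obtained here over $L+1$ steps, compared with $n$ steps for the augmented Lyapunov function of~\cite{Berberich20}, and we make no claim that the resulting rate is better.

Several ingredients are known.
Lemma~\ref{lem:opt} is the usual quadratic growth inequality at a constrained minimizer.
Case~2b in~\cite{Berberich20} already gains a cost decrease by mixing the shifted and the new optimal solution, but retains only the change of the artificial equilibrium.
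Moving the artificial equilibrium towards the optimal one goes back to~\cite{Limon08}, and the second bound in~\eqref{eq:upper} is a whole-horizon counterpart of the stage cost bounds in~\cite{Soloperto23,MKoehler23}.
The shifted plan and the extension of a local bound by compactness are standard~\cite{Rawlings17}.
The simplification comes from two steps.
The first is to retain the change of the whole error sequence in~\eqref{eq:decrease} and to telescope it.
The second is the comparison~\eqref{eq:deadbeat} with a possibly infeasible plan.
It gives both bounds in~\eqref{eq:upper} at once, without the tuning of small parameters which~\cite[Lemma~2]{MKoehler23} uses even for definite stage costs.

Closedness of $\mathbb{W}^s$ enters only through the existence of minimizers and of the margin $\delta$.
Both are used without comment in~\cite{Berberich20}, the margin in Case~2a.
If closedness is dropped, but~\eqref{eq:eq} and the problems solved in closed loop have minimizers, then (a) and~(b) are unaffected and (c) still holds for $x_0$ near $x^{sr}=0$.
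Indeed, $(Kx_0,0)$ is then feasible, so~\eqref{eq:growth} and~\eqref{eq:decrease} give $\lVert e(t)\rVert^2+\mu\lVert s(t)\rVert_2^2\leq\lVert Kx_0\rVert^2$ for all $t$.
For small $x_0$, all optimal predictions therefore lie in $\operatorname{int}(\mathbb{W})$.
Hence~\eqref{eq:deadbeat} holds at every $x_t$, and the rest of the proof is unchanged.
Convergence from every feasible initial state can fail, however, as we show next.

\section{Example}\label{sec:example}
Let $n=m=p=2$, $L=4$, $Q=R=I$, $S=0$, and
\begin{align*}
x_{k+1}=Ax_k+u_k,\quad y_k=x_k,\quad
A=\begin{bmatrix}1/2&0\\-1/2&1\end{bmatrix},\quad
T=\begin{bmatrix}13&5\\5&2\end{bmatrix}\succ0,\quad
y^T=\begin{bmatrix}1\\-3\end{bmatrix}.
\end{align*}
Take $\mathbb{U}=[0,1]^2$, $\mathbb{Y}=[-4,4]^2$, the \emph{open} set $\mathbb{W}^s=\operatorname{int}(\mathbb{W})$, and any data whose input is persistently exciting of order $9$.
The equilibria are given by $u^s=(I-A)y^s=\frac{1}{2}(y^s_1,y^s_1)$.
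Hence Assumption~\ref{ass:convex} holds, and the target output is reachable with $x^{sr}=(1,-3)$.
All hypotheses of Theorem~\ref{thm:main} other than closedness are satisfied.

A plan at $x$ is determined by its first two inputs $v=(\bar{u}_0,\bar{u}_1)$, since $y^s=A^2x+A\bar{u}_0+\bar{u}_1$.
Its cost is convex in $v$, and it is the sum of a quadratic form in $(x,v)$ and of $\lVert y^s-y^T\rVert_T^2$.
As $Ty^T=(-2,-1)$, the gradient with respect to $v$ at $x=0$, $v=0$ is
\begin{align*}
(-2A^\top Ty^T,\,-2Ty^T)=(1,2,4,2).
\end{align*}
The gradient at $v=0$ thus has positive entries for all small $x$.
For such $x$, the point $v=0$ is the unique minimizer of the cost over $\mathbb{U}\times\mathbb{U}$.

Now let $x=\varepsilon(1,1)$ with $\varepsilon>0$ small.
Then $v=0$ gives $y^s=\frac{\varepsilon}{4}(1,1)$ and $u^s=\frac{\varepsilon}{8}(1,1)$, so this plan is feasible and hence optimal.
The next state is $Ax=x/2$, where the same argument applies.
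The closed loop is therefore well defined for all times, but $x_t=2^{-t}x_0$ tends to $0\neq x^{sr}$.

\section{Conclusion}\label{sec:conclusion}
We reproved the closed-loop guarantees of~\cite{Berberich20} for linear systems with exact data, under the original hypotheses and with closedness of the equilibrium constraints made explicit.
Comparing the optimal plan with a deadbeat plan bounds $V$ by the predicted tracking error.
Comparing it with the shifted plan bounds this error by the decrease of $V$ over one horizon.
Both comparisons rely on convexity of the MPC problem and on exact predictions, so nonlinear systems and noisy data would require further arguments.

\end{document}
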